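# Exact Relative Entropy between Stochastic Deterministic Linear Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deterministic linear grammars were introduced by de la Higuera and Oncina as a learnable class going beyond the regular languages. We ask whether the distance between two of them, such as a hypothesis and its target, can be computed exactly. The difficulty is that the two grammars may put the centre of a string in different places, and that a context-free grammar cannot in general mark these places. We prove that when a context-free language is included in a deterministic linear one, the parts of its strings to the left of the centre nevertheless form a context-free language. A grammar for them can be built tree for tree. This takes polynomial time if the given grammar is linear, and exponential size can be necessary otherwise. For rational probabilities, it follows that the relative entropy between two stochastic deterministic linear grammars can be computed in closed form in polynomial time. It remains computable when the first grammar is any unambiguous stochastic context-free grammar. For two stochastic deterministic linear grammars, comparing the Rényi divergence of a fixed rational order α > 0 with a rational number is decidable if and only if α ≥ 1.

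## 1 Introduction

A learner of stochastic grammars is usually judged by the relative entropy, or Kullback-Leibler divergence, between the target and its hypothesis. This number can be computed for deterministic automata [Car97] and for unambiguous automata [CMRR08]. The cross-entropy of a stochastic context-free grammar with respect to an unambiguous automaton can also be computed [NS04]. These results rest on a product construction, which is available because one of the two models is finite state.

For two stochastic context-free grammars the relative entropy is not computable [dlHSN14]. The proof uses the undecidability of inclusion, which already holds for simple deterministic languages [Fri76].

Deterministic linear grammars [dlHO02] and their stochastic version [dlHO03] lie between these cases. They generate palindromes and {aⁿbⁿ}, and have a small canonical form. To our knowledge, computing the relative entropy between them has not been studied. No product construction should be expected, since it is undecidable whether two such languages meet.

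We show that the relative entropy can be computed all the same. It is finite only if one language is included in the other, and inclusion forces a rigid structure: wherever the first grammar loses track of the centre chosen by the second, the string is periodic up to that centre. This lets us turn the first grammar into a grammar for the *derivations* of the second (Theorem 1). The divergences then follow from linear or polynomial equations (Theorems 2 and 3).

The closest structural result we know concerns one particular grammar. Horváth, Karhumäki and Kleijn proved that the first halves of a context-free set of palindromes form a regular language [HKK87, DFI16]. Theorem 1 covers every deterministic linear grammar and preserves probabilities. In this generality "regular" has to be replaced by "context-free".

Section 2 contains the definitions. Section 3 builds the grammar for the left parts, and Section 4 uses it to compute divergences. The proofs of the propositions are in the appendix.

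## 2 Definitions

### 2.1 Languages and Grammars

The empty string is λ. Grammars are context-free, and two distinct rules are allowed to have the same sides. A grammar is *linear* if each right-hand side has at most one non-terminal, and *reduced* if it has no useless non-terminal. An *A-tree* is a finite derivation tree with root A and terminal yield. A *tree* is an A-tree where A is the start symbol.

In a *weighted* grammar each rule has a positive weight, and the weight of a tree is the product of the weights of its rules. By adding non-terminals and rules of weight 1, we can *split* a grammar so that its right-hand sides have length at most two. Splitting preserves linearity and puts the old and new trees in weight-preserving bijection.

A *transducer* T has one initial state. Each transition reads one symbol and writes a string, and each accepting state writes a final string. We use the classical product K⊗T of a grammar with a transducer [BPS61]. It has a new start symbol and non-terminals (i,A,j), where i and j are states. Each rule of K gives one rule of the same weight for each consistent choice of states and transitions along its right-hand side, with terminals replaced by what is written.

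The trees of K⊗T are in weight-preserving bijection with the pairs formed by a tree of K and an accepting run on its yield. The new yield is the output of that run. The product preserves linearity, and takes polynomial time when the right-hand sides of K have bounded length.

**Definition 1 ([dlHO03]).** A reduced grammar D = (Σ,Q,R,q₀) is *deterministic linear* (DL) if every rule has the form q → aq′v or q → λ, where a ∈ Σ and v ∈ Σ\*, and there is at most one rule of the first form for each pair (q,a).

We view D as an automaton. For a rule q → aq′v put δ(q,a) = q′ and γ(q,a) = v. Send the missing transitions to a sink, with γ = λ. A state q is *final* if q → λ is a rule. Let κ be the largest of 1 and the lengths |γ(q,a)|.

Reading a string from q₀ labels each letter with the transition it takes. For a factor with labels e₁…eₖ put

g(e₁…eₖ) = γ(eₖ)…γ(e₁).

Thus g(xy) = g(y)g(x). The value of g on a factor always refers to its labels in the whole string. Labels are ignored when strings are compared.

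**Definition 2.** A *cut* of w is a pair (x,y) with w = xy. Its *slack* is |y| − |g(x)|.

**Lemma 1.** *As the cut moves to the right, the slack strictly decreases from |w| to a non-positive value. We have w ∈ L(D) if and only if w = u g(u) for a prefix u leading to a final state. In that case (u, g(u)) is the only cut of slack 0, and every cut (x,y) of slack ψ ≥ 0 satisfies*

u = xt, y = t g(t) g(x), ψ = |t| + |g(t)|

*for some string t.*

*Proof.* Passing a letter with label e lowers the slack by 1 + |γ(e)|. The sentential forms containing a non-terminal are the strings u q g(u), where u leads from q₀ to q ∈ Q. Finally, a cut of non-negative slack is not to the right of the cut of slack 0. ∎

We call (u, g(u)) the *centre* of w and u its *left part*. The left part determines the derivation of w, so D is unambiguous.

### 2.2 Stochastic Languages

A *stochastic* grammar G is a reduced weighted grammar with rational weights p(r), such that the weights of the rules of each non-terminal sum to 1 and the weights of all trees sum to 1. The probability p_G(w) is the total weight of the trees with yield w. A stochastic DL grammar is called an *SDL grammar*. Weights are written in binary and right-hand sides are written in full.

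Logarithms are in base 2, and the following sums range over w ∈ L(G):

- the *cross-entropy* is CE(G,D) = −Σ p_G(w) log p_D(w);
- the *relative entropy* is d₁(G,D) = Σ p_G(w) log(p_G(w)/p_D(w));
- for α > 0 and α ≠ 1, the *Rényi divergence* is d_α(G,D) = (log Z_α)/(α−1), where Z_α = Σ p_G(w)^α p_D(w)^(1−α).

If L(G) ⊄ L(D), then CE and all d_α with α ≥ 1 are infinite.

## 3 A Grammar for the Left Parts

One might try to refine G so that it marks the centre chosen by D. This is impossible even for very small grammars.

**Example 1.** Let G have the rules S → aScc | λ. Let D have the rules X → aX | cYc | λ and Y → cYc | λ. Then L(G) = {aⁿc²ⁿ} ⊆ L(D). Marking the centres gives {aⁿcⁿ#cⁿ}, which is not context-free. The left parts form {aⁿcⁿ}, which is context-free but not regular.

We shall instead stop at an earlier position, which the grammar can recognise, and rebuild the rest of the left part from its slack.

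Throughout this section D is a DL grammar and G is a weighted grammar with ∅ ≠ L(G) ⊆ L(D). Split G, take its product with the deterministic transducer that labels letters by transitions of D, and reduce. Call the result G₀. It has right-hand sides of length at most two. Let n be its number of non-terminals, and put

B = 4n + 2 if G is linear, B = 2^(2n+1) otherwise, M = κB.

A tree with at most 2n+1 non-terminals on each branch has at most B letters.

A *pump* of A is a derivation A ⇒\* σAτ in G₀ with σ and τ terminal strings. If g(στ) ≠ λ, the *period* of the pump is g(σ) when g(σ) ≠ λ, and g(τ) otherwise. The next proposition is where the inclusion is used.

**Proposition 1.** *Let xzy be the yield of a tree of G₀, where z is the yield of a node A, and let A ⇒\* σAτ be a pump. Consider*

1. *the cut (x, zy), if |g(σ)| > |τ|;*
2. *the cut (xz, y), if g(στ) ≠ λ.*

*If the cut considered has non-negative slack, then the string between it and the centre is a factor of a power of the period of the pump.*

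*Proof.* See the appendix.

**Definition 3 (Flags).** A pump is *short* if |στ| ≤ B. The non-terminal A has an *opening flag* ⟨_A if it has a short pump with |g(σ)| > |τ|. It has a *closing flag* ⟩_A if it has a short pump with g(στ) ≠ λ. For each flag f, fix one such pump and let ρ_f be its period.

The grammar G₁ is obtained from G₀ by replacing each rule A → η with A → ⟨_A η ⟩_A, omitting the flags that A does not have. We also add a start rule S₁ → ⊢S₀ of weight 1, where S₀ is the start symbol of G₀ and ⊢ is a new symbol.

We have 1 ≤ |ρ_f| ≤ M. The flags and their pumps can be found in time polynomial in M and the size of G₀. To do so, intersect the context-free language {σ§τ : A ⇒\* σAτ} with an automaton that counts |σ|, |τ|, |g(σ)| and |g(τ)| up to M.

Each occurrence of a symbol in a yield of G₁ determines a cut of the underlying string, namely the cut just after it. We speak of the slack of that occurrence.

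**Definition 4 (Anchor).** An occurrence is a *candidate* if no flag lies strictly to its left. A candidate is an *anchor* if it is a flag of positive slack, or a symbol other than a flag of slack 0.

**Lemma 2.** *Each tree of G₁ has exactly one anchor. Let (x,y) be its cut and ψ its slack. If the anchor is not a flag, the left part is x. If it is a flag f, the left part is xt, where t is a non-empty prefix of y, t is a factor of a power of ρ_f, and |t| + |g(t)| = ψ.*

*Proof.* Exactly one occurrence other than a flag has slack 0. Flags before it have positive slack, and flags after it do not. If some flag precedes it, the first flag is the only anchor. Otherwise this occurrence is the only anchor. The remaining claims follow from Lemma 1 and Proposition 1. ∎

We now select a candidate with a transducer that has initial state 0 and accepting state 1:

- in state 0 it may copy any symbol other than a flag and stay in state 0;
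- in state 0 it may also read any symbol s, write s#, and move to state 1;
- in state 1 it copies letters and erases flags.

Its accepting runs correspond to the candidates. Let G₂ be the reduced product of G₁ with this transducer. Its yields have the form ⊢x#y or ⊢xf#y, with f a flag. We call the non-terminals (0,A,0), (0,A,1) and (1,A,1) *left*, *central* and *right* respectively.

**Definition 5 (Charge).** In a rule of G₂, a letter with label e counts −|γ(e)| if it is read in state 0, and +1 if it is read in state 1. Other symbols count 0. The *charge* of a rule, or of an X-tree, is the sum of these counts.

The charge of a tree of G₂ is therefore the slack of the selected candidate.

**Proposition 2.** *For every non-terminal X of G₂, the least charge μ(X) of an X-tree exists and lies in [−M, M]. It can be computed in time polynomial in M and the size of G₂. If X is left, all X-trees have charge in [−M, 0].*

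*Proof.* See the appendix.

This lower bound lets us write the slack in unary, by the familiar device of pushing weights with a potential [Moh97].

**Lemma 3.** *One can build a grammar G₃ whose trees are in weight-preserving bijection with those of G₂, as follows. A tree of charge ψ corresponds to a tree with the same yield, except that ψ + M copies of a new symbol ◇ are inserted, all to the right of #. The construction preserves linearity and takes time polynomial in M and the size of G₂.*

*Proof.* Replace each left non-terminal X by copies X_j, for −M ≤ j ≤ 0, where X_j generates the X-trees of charge j. To do this, index the left non-terminals of each rule in all possible ways. When the head is left, require its index to equal the charge of the rule plus the indices on the right-hand side. Remove useless copies. By Proposition 2, each old tree has exactly one indexing.

Put μ(X_j) = j. Reset μ to −M on the start symbol, which occurs in no right-hand side. For a rule r with head Y and non-terminals Y₁,…,Yₖ on its right-hand side, put

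ex(r) = charge(r) + μ(Y₁) + … + μ(Yₖ) − μ(Y).

If Y is left, then ex(r) = 0. Otherwise ex(r) ≥ 0, since the terms before −μ(Y) add up to the charge of some Y-tree. Also ex(r) = O(M).

Append ex(r) copies of ◇ to the right-hand side of r. When Y is not left, the end of its yield lies after #, so all these symbols follow #. Over a whole tree the values of μ telescope, and the number of symbols ◇ is ψ + M. ∎

**Theorem 1.** *Let D be a DL grammar and G a weighted context-free grammar with L(G) ⊆ L(D). One can build a weighted context-free grammar H, with a weight-preserving bijection from the trees of G to those of H, such that a tree with yield w is sent to a tree whose yield is the left part of w.*

*The construction takes at most exponential time. If G is linear, then H is linear and the construction takes polynomial time.*

*Proof.* The case L(G) = ∅ is trivial. Otherwise a yield of G₃ has the form ⊢x#y′ or ⊢xf#y′, where y′ is a shuffle of y with ψ + M symbols ◇. We describe a transducer T on these strings. It first writes x without its labels, and remembers the state of D reached after x.

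If there is no flag, T writes nothing more. It accepts if and only if there are exactly M symbols ◇.

If there is a flag f, let ρ = ρ_f, and let P be the set of non-empty factors of ρρ of length at most |ρ|. The transducer guesses s ∈ P and performs two tasks in parallel.

- On the letters of y, it checks that s is the longest prefix of y that belongs to P. Since P ∪ {λ} is prefix-closed, this involves at most |s| + 1 letters.
- It skips the first M symbols ◇, and spends the others on writing the letters of sss… in order. From the current state q of D, a letter a costs 1 + |γ(q,a)| symbols, and the current state becomes δ(q,a).

It accepts if the check succeeds, at least one letter has been written, and the last letter has been paid for exactly.

At most one guess passes the check, so T has at most one accepting run. It rejects every candidate that is not an anchor, and it writes the left part for an anchor that is not a flag.

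Suppose the anchor is a flag, and let t be as in Lemma 2. The first letter of y lies in P, so some guess s passes the check. If |t| ≤ |ρ|, then t ∈ P, so t is a prefix of s. Otherwise s consists of the first |ρ| letters of t, and t has period |ρ|. In both cases t is a prefix of sss…. Its cost is |t| + |g(t)| = ψ, so T accepts and writes the left part xt.

Split G₃ and let H be its product with T. The trees of G correspond to those of G₁, and each of these has exactly one anchor by Lemma 2. This gives the bijection. Every step preserves linearity. Every step, including the construction of T, takes time polynomial in M and the sizes of G and D. ∎

The exponential cost in the non-linear case cannot be avoided.

**Proposition 3.** *There are a fixed DL grammar D and grammars with O(k) rules of bounded length, whose languages are included in L(D), with the following property. Every grammar for their left parts whose right-hand sides have length at most two has at least 2ᵏ − 1 rules.*

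*Proof.* See the appendix.

## 4 Computing the Divergences

The computation has three stages: test inclusion, build a grammar for the derivations of D, and take sums over its trees. The first stage uses the standard method of locating a mismatch with a counter, as in [GI83].

**Proposition 4.** *Given a context-free grammar G and a DL grammar D, it is decidable whether L(G) ⊆ L(D). If G is linear, this takes polynomial time.*

*Proof.* See the appendix.

The third stage is classical (see [NS04, EY09]). We recall what is needed.

**Lemma 4.** *Let K be a reduced grammar with positive real algebraic weights. The total weight Z of its trees is infinite or algebraic; one can decide which, and compute it. If Z is finite, the same holds, for each rule r, for*

C_r = Σ (weight of the tree) × (number of uses of r in the tree),

*where the sum is over all trees. If K is linear with rational weights, then Z is infinite or all these numbers are rational, and the computation takes polynomial time.*

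*Proof.* The total weights Z_A of the A-trees form the least solution in [0,∞] of the polynomial system read off the rules. As K is reduced, Z is finite if and only if all the Z_A are finite, that is, if and only if the system has a non-negative real solution. This condition and the least solution are first-order definable over the reals, so Tarski's procedure applies [Tar51]. The analogues of C_r for A-trees form the least solution of a linear system whose coefficients are polynomials in the Z_A and the weights. The same argument applies to them.

If K is linear, the first system has the form z = Nz + b. As K is reduced, Z is finite if and only if ΣₖNᵏ converges, that is, if and only if I − N has a non-negative inverse. For a rule r = (A → uA′v), C_r is then the (S,A) entry of this inverse, times the weight of r, times Z_{A′}. For a terminal rule the last factor is omitted. ∎

A deterministic transducer maps the left part of w to the sequence of rules by which D derives w, the last rule being its final output. Let H′ be the reduced product of H, after splitting, with this transducer.

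> **Algorithm 1.** Computing d₁(G,D)
>
> **Require:** an unambiguous stochastic grammar G and an SDL grammar D
>
> 1. **if** L(G) ⊄ L(D) **then return** ∞
> 2. build H′
> 3. for each rule e of D, compute the expected number c_e of occurrences of e in the yield of H′
> 4. **if** some c_e is infinite **then return** ∞
> 5. for each rule r of G with p(r) < 1, compute its expected number of uses C_r
> 6. **return** Σ_r C_r log p(r) − Σ_e c_e log p(e)

**Theorem 2.** *Let G be a stochastic context-free grammar and D an SDL grammar, both with rational probabilities.*

1. *One can decide whether CE(G,D) is finite. If it is, one can write it as a finite sum Σ aᵢ log bᵢ, with aᵢ real algebraic and bᵢ positive rational.*
2. *If G is unambiguous, the same holds for d₁(G,D).*
3. *If G is unambiguous and α > 1 is rational, Z_α is infinite or algebraic. One can decide which, and compute it.*

*If moreover G is linear, then in 1 and 2 the aᵢ are rational and the computation takes polynomial time. In 3, for each fixed integer α ≥ 2, Z_α is then infinite or rational and is computed in polynomial time. All of this applies in particular when G is an SDL grammar.*

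*Proof.* By Proposition 4 we may assume L(G) ⊆ L(D). By Theorem 1, c_e is the expected number of uses of e when D derives a string drawn from G. It is a linear combination, with non-negative integer coefficients, of the numbers that Lemma 4 computes for H′.

Suppose some c_e is infinite. Since D derives w in at most |w| + 1 steps, the expected length E|w| under G is infinite. From any non-terminal, D stops within |Q| steps with positive probability. So for some ε > 0 the sum C = Σ p_D(w) 2^(ε|w|) is finite. The relative entropy of p_G with respect to the distribution p_D(w) 2^(ε|w|)/C is non-negative. Hence

CE(G,D) ≥ d₁(G,D) ≥ ε E|w| − log C = ∞.

If all the c_e are finite, then CE(G,D) = −Σ_e c_e log p(e). This proves 1.

If G is also unambiguous, its entropy is −Σ C_r log p(r), summed over its rules with p(r) < 1. The entropy is at most CE(G,D), so these C_r are finite. Subtracting the entropy from the cross-entropy gives line 6 of the algorithm, which proves 2.

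For 3, raise the weight of each rule of H′ to the power α. Then multiply it by p(e)^(1−α) for each occurrence of a terminal e in its right-hand side. The trees of H′ correspond bijectively to the strings w ∈ L(G), and the tree of w now has weight p_G(w)^α p_D(w)^(1−α). Lemma 4 gives Z_α.

When G is linear, Proposition 4, Theorem 1 and Lemma 4 all run in polynomial time and produce rational numbers. ∎

In Example 1, let each non-terminal choose its rules uniformly. The string aⁿc²ⁿ has probability 2^(−n−1) under G and 3^(−n−1)·2^(−n) under D, so d₁(G,D) = 2 log 3 − 1.

Order one is the exact boundary. The negative half of the next theorem adapts the usual reduction from Post's problem, as used in [dlHSN14].

**Theorem 3.** *Fix a rational α > 0. The problem "given SDL grammars G and D and a rational r, is d_α(G,D) ≥ r?" is decidable if and only if α ≥ 1.*

*Proof.* For α > 1 and finite Z_α, we compare the algebraic numbers Z_α and 2^(r(α−1)).

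For α = 1 and finite divergence, Theorem 2 expresses d₁ − r as a rational combination of logarithms of primes. By unique factorisation it vanishes only if all its coefficients do. Otherwise numerical approximation finds its sign.

For α < 1, take an instance (uᵢ,vᵢ), 1 ≤ i ≤ k, of Post's correspondence problem, and regard the indices i as new letters. Let G have the rules S → iSuᵢ, each with probability 1/(2k), and S → λ with probability 1/2. Define D in the same way from the vᵢ. Both are SDL grammars.

The empty string contributes 1/2 to Z_α. There is another common string if and only if the instance has a solution. So d_α(G,D) ≥ 1/(1−α) if and only if it has none. ∎

## 5 Discussion and Conclusion

The relative entropy between an SDL target and an SDL hypothesis can be computed exactly in polynomial time, although it is undecidable whether their languages meet.

The numbers c_e also serve for estimation. Suppose data come from any stochastic context-free grammar of finite expected length whose language is included in L(D). Discard the rules of D with c_e = 0, and normalise the other c_e over the rules of each non-terminal. The resulting probabilities minimise the cross-entropy. They are the limit of the maximum likelihood step in [dlHO03] for this fixed structure, and their computation extends the training of automata on grammars in [NS04].

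Determinism cannot be weakened to unambiguity in Theorem 1, as a textbook example shows. The linear grammar with rules S → λ and S → aSb, for all letters a and b, is unambiguous. It generates all strings of even length, and its left parts are first halves. The first halves of the context-free language {aⁿbⁿcᵐ##d³ᵐ} meet a\*b\*c\*# in {aⁿbⁿcⁿ#}, so they do not form a context-free language.

We leave open whether Proposition 4 holds in polynomial time for non-linear G. We also leave open whether the c_e can then be obtained from a system of polynomial size. Proposition 3 excludes a small grammar for the left parts, but not a method that only counts rules.

## 6 Appendix

### 6.1 Proof of Proposition 1

In both cases g(στ) ≠ λ. Let ρ be the period of the pump. Put h = g(x) if g(σ) ≠ λ, and h = g(xz) otherwise. Let W be the left-infinite string …ρρρh. For every i, the string

wᵢ = x σⁱ z τⁱ y

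is generated by G₀. It is therefore correctly labelled and belongs to L(D).

**Lemma 5.** *For every k, the string τᵏy is a suffix of W.*

*Proof.* Fix j with |ρʲh| ≥ |τᵏy|. For i ≥ j, cut wᵢ after xσʲ if g(σ) ≠ λ, and after xσⁱzτʲ otherwise. In both cases the value of g on the prefix is ρʲh.

The rest of wᵢ contains σ^(i−j) in the first case and τ^(i−j) in the second, and the repeated string is non-empty. So the slack is non-negative for large i. By Lemma 1, wᵢ then ends with ρʲh. For i ≥ k it also ends with τᵏy, which is no longer than ρʲh. ∎

*Case 2 of the proposition.* Let t be the string between the cut and the centre. By Lemma 1, y = t g(t) g(xz), and by Lemma 5 this is a suffix of W. As |g(xz)| ≥ |h|, the factor t lies within …ρρρ.

*Case 1.* Here ρ = g(σ), h = g(x), σ ≠ λ and |ρ| > |τ|. Take k ≥ |zy| and put

i = k(|σ| + |ρ|), j = k(|σ| + |τ|),

so that j ≤ i. The cut of wᵢ after xσʲ has slack

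i(|σ| + |τ|) − j(|σ| + |ρ|) + |zy| − |h| = |zy| − |h|.

This is non-negative by hypothesis, so wᵢ ends with ρʲh. Moreover

j|ρ| − i|τ| = k|σ|(|ρ| − |τ|) ≥ |zy|.

Hence zτⁱy is a suffix of ρʲh, and so of W.

We claim that zy is a suffix of W. If τ = λ, this has just been shown. Otherwise Lemma 5 gives W = …τττy. Then z is a suffix of a power of τ, and the claim follows.

By Lemma 1, zy = t g(t) h, where t is the string between the cut and the centre. So t lies within …ρρρ. ∎

### 6.2 Proof of Proposition 2

Along a branch, central non-terminals come first, followed by left ones only or by right ones only. A branch therefore contains at most 2n distinct non-terminals arising from G₀. The two added start symbols occur only at the top and produce no letters.

Take an X-tree in which some branch repeats a non-terminal. Among the nodes that have a proper descendant with the same label, choose a deepest one, and let Y be its label. Each branch of its subtree has at most 2n + 1 non-terminals, so the subtree has at most B letters. Erasing states, flags and #, the part between the two occurrences of Y gives a *short* pump A ⇒\* σAτ of G₀. We examine the charge of this part.

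- If Y is right, the charge is |στ| ≥ 0.
- If Y is left, then A has no flag, because reading a flag forces the transducer out of state 0. So g(στ) = λ, and the charge is 0.
- If Y is central, then A has no opening flag. Otherwise the transducer would enter state 1 on that flag at the upper occurrence, and the lower occurrence would be right. So the charge is |τ| − |g(σ)| ≥ 0.

Removing this part therefore gives a smaller X-tree whose charge is no larger. If X is left, so is every non-terminal below it, and the charge is unchanged.

Repeating the operation, we reach an X-tree with no repetition on any branch. It has at most B letters, so its charge lies in [−M, M], and in [−M, 0] if X is left. The minimum μ(X) is thus attained on a tree of height at most 2n + 2, and dynamic programming on the height computes it. ∎

### 6.3 Proof of Proposition 3

Let D have start symbol X and the rules

X → aXcc | bY | cZc, Y → bY | cZc, Z → cZc | λ.

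Let N = 2ᵏ. The language {aⁱbⁱc^(2N) : 0 ≤ i < N} has a grammar with O(k) rules of bounded length. Indeed, for 0 ≤ j ≤ k+1, generate a^(2^j), b^(2^j) and c^(2^j) by doubling, from non-terminals Uⱼ, Vⱼ and Wⱼ. Then use

S → AₖWₖ₊₁, Aⱼ₊₁ → Aⱼ | UⱼAⱼVⱼ (0 ≤ j < k), A₀ → λ.

This language is included in L(D), and its left parts form

K = {aⁱbⁱc^(N−i) : 0 ≤ i < N}.

A string of K is determined by its number of a's, and also by its number of c's.

Take a grammar for K whose right-hand sides have length at most two. For each i with 1 ≤ i < N, choose a tree for aⁱbⁱc^(N−i), and consider the lowest common ancestor of the last a and the first c. It has two children, with yields yᵢ and zᵢ. There is no c in yᵢ and no a in zᵢ, and yᵢzᵢ contains all the b's.

Suppose the trees for i and j use the same rule at this node. Replacing yᵢ by yⱼ gives a string of K with the same number of c's, so yᵢ = yⱼ. Replacing zᵢ by zⱼ keeps the number of a's, so zᵢ = zⱼ. Counting the b's gives i = j. The N − 1 rules are therefore distinct. ∎

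### 6.4 Proof of Proposition 4

We claim that w ∉ L(D) if and only if one of the following holds. Here e is a labelled letter, b is a letter, and 1 ≤ j ≤ |γ(e)|.

1. w = xey and |ey| − |g(x)| = j.
2. w = xy, |y| = |g(x)|, and x does not lead to a final state.
3. w = xezby, |y| = |g(x)| + j − 1, and b differs from the j-th letter of γ(e) counted from the right.

Condition 1 says that the slack jumps from a positive to a negative value, so that no cut has slack 0. Condition 2 says that the cut of slack 0 is not at a final state. By Lemma 1, each excludes w from L(D).

Under condition 3, the cut before e has positive slack. If w were in L(D), the cut after e would have non-negative slack, and w would end with γ(e)g(x). This contradicts the choice of b.

Conversely, let w ∉ L(D), and suppose that conditions 1 and 2 fail. Then w = uv, where u leads to a final state and |v| = |g(u)|, but v ≠ g(u). A position at which v and g(u) differ gives condition 3. This proves the claim.

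Each condition can be tested by a nondeterministic automaton of polynomial size whose transitions and accepting states carry integers of absolute value O(κ). The automaton guesses the factorisation and j, and checks the states and letters. Its integers add up to zero exactly when the length equation holds.

Take the product of G, after splitting, with the union of these automata. Inclusion fails if and only if some tree of the product has total zero. By Parikh's theorem [Par66], the vectors counting the rules used in trees form an effectively computable semilinear set, so this is decidable.

If G is linear, the trees are paths in a graph whose integer labels are polynomially bounded. The existence of a path of total zero is then an emptiness question for a one-counter automaton of polynomial size, and is decided in polynomial time. ∎
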